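# On the bandwidth of odd graphs and other Kneser graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic bandwidth of the odd graphs. More generally, let $K(v,d)$ be the Kneser graph on $n=\binom vd$ vertices, and let $t=v-2d$. For $1\le t=o(\sqrt v)$ we show that its bandwidth and its pathwidth are both asymptotic to $2tn/\sqrt{\pi v}$. The lower bound comes from a min-max inequality for even functions in Gauss space, which we prove with a modified mean curvature flow and transfer to the graph by using its symmetry. The same method gives the asymptotic bandwidth of the folded cube. When $t/\sqrt v\to\infty$, we show that the bandwidth is asymptotic to $n/2$ for all $v\le 2.4d$, and that this fails for $v\ge 2.62d$.

## 1 Introduction

The bandwidth problem asks for an ordering of the vertices of a graph in which the longest edge is as short as possible. Few answers are known, even for graphs with much symmetry. Harper [10] solved the problem for the hypercube. Van Dam and Sotirov [5] computed semidefinite programming lower bounds and heuristic upper bounds for Hamming, Johnson and Kneser graphs with up to 216 vertices. In most of their instances a gap remains.

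The Kneser graph $K(v,d)$ has the $d$-subsets of a $v$-set as vertices, with disjoint sets adjacent. Juvan and Mohar [16] gave general bounds on its bandwidth. Jiang, Miller and Yager [15] determined the bandwidth up to $O(v^{d-4})$ for fixed $d\ge4$, where the graph is almost complete. To our knowledge, not even the leading term was known for any infinite family of connected Kneser graphs with $v/d$ bounded. This includes the odd graphs $K(2d+1,d)$, which generalize the Petersen graph.

**Main results and outline**

We write $\sigma_\infty$ for bandwidth and $\operatorname{pw}$ for pathwidth.

**Theorem 1.** *Let $G=K(v,d)$, $n=\binom vd$ and $t=v-2d\ge1$, and let $v\to\infty$.*

*(i) If $t=o(\sqrt v)$, then*
$$\sigma_\infty(G)\sim\operatorname{pw}(G)\sim\frac{2t}{\sqrt{\pi v}}\,n .$$
*In particular, the odd graph $K(2d+1,d)$ has bandwidth $\bigl(\frac{2\sqrt2}{\pi}+o(1)\bigr)4^d/d$.*

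*(ii) If $t/\sqrt v\to\infty$ and $v\le 12d/5$, then $\sigma_\infty(G)\sim n/2$.*

*(iii) If $\liminf v/d>(3+\sqrt5)/2$, then $\liminf\sigma_\infty(G)/n>1/2$.*

This gives the leading term for all $2d<v\le2.4d$, except when $t$ has order exactly $\sqrt v$. We do not determine the constant in that window, nor the ratio $v/d$ at which the conclusion of (ii) first fails.

The folded cube $FQ_v$ is the hypercube $Q_v$ with antipodal vertices identified. Equivalently, it is $Q_{v-1}$ with antipodal vertices joined. Comparing the next result with [10] shows that this extra perfect matching multiplies the bandwidth by $\sqrt2+o(1)$.

**Theorem 2.** $\sigma_\infty(FQ_v)\sim\operatorname{pw}(FQ_v)\sim 2^v/\sqrt{\pi v}$.

The main work is the lower bound in Theorem 1(i). For small $t$, adjacent vertices are nearly complementary sets, so a good labeling is nearly an even function of the sign vector of a set. The usual orderings by a linear function are therefore useless, and the asymptotically optimal labeling that we find is quadratic. Our lower bound uses a whole chain of cuts of a labeling at once. We turn these cuts into a path of even polynomials from $0$ to $1$, and show that every such path contains a polynomial with a large gradient.

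Section 2 contains preliminaries, and Section 3 reviews earlier work. Theorem 1(i) is proved in Sections 4.1–4.4, Theorem 2 in Section 4.5, and Theorem 1(ii) and (iii) in Section 4.6. Section 5 gives a numerical comparison.

## 2 Preliminaries

### 2.1 Notation and definitions

A *labeling* of a graph $G=(V,E)$ on $n$ vertices is a bijection $\phi:V\to\{1,\dots,n\}$, and
$$\sigma_\infty(G)=\min_\phi\max_{\{X,Y\}\in E}|\phi(X)-\phi(Y)|.$$
For $A\subset V$, let $\partial A$ be the set of vertices outside $A$ that have a neighbor in $A$. Pathwidth equals vertex separation number [17], so
$$\operatorname{pw}(G)=\min_\phi\max_k\bigl|\partial\{X:\phi(X)\le k\}\bigr|\le\sigma_\infty(G).\tag{1}$$

Let $V_\ell$ be the set of $\ell$-subsets of $[v]=\{1,\dots,v\}$. It carries the uniform probability measure $\mu$, with $L^2$ norm $\|\cdot\|_\ell$. We identify $X\subset[v]$ with the vector in $\{\pm1\}^v$ that equals $1$ exactly on $X$. The complement $\overline X$ is then $-X$.

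Throughout, $y$ is uniform on $\{\pm1\}^v$ and $g$ is a standard Gaussian vector in $\mathbb R^v$. For a multilinear polynomial $F$, let $\|F\|^2=\mathbb EF(y)^2=\mathbb EF(g)^2$ be the sum of the squares of its coefficients. Let $\Gamma F(x)$ be the vector with entries $\frac12(1+x_i)\partial_iF(x)$. A function is *even* if $F(-x)=F(x)$. Finally, $\rho(z)=\min\{|z|,|z-1|\}$.

### 2.2 Symmetry in the Johnson scheme

For $r\le v/2$, let $H_r$ be the span of the images of $\chi_r=\prod_{i=1}^r(x_{2i-1}-x_{2i})$ under $\mathrm{Sym}_v$. We use the following standard facts; see [8].

- The $H_r$ are irreducible and pairwise nonisomorphic.
- Every function $f$ on $V_\ell$ is uniquely the restriction of a sum $\sum f_r$ with $f_r\in H_r$ and $r\le\min\{\ell,v-\ell\}$.
- The operator $L=\sum_{i<j}(I-(i\,j))$, which is the Laplacian of the Johnson graph on $V_\ell$, acts on $H_r$ as $r(v+1-r)$.

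By Schur's lemma, the $H_r$ are mutually orthogonal for every invariant quadratic form, and on each $H_r$ such a form is a multiple of $\|\cdot\|^2$.

For $f$ on $V_\ell$ and $Z\in V_{\ell+1}$, let $Uf(Z)$ be the mean of $f(Z-i)$ over $i\in Z$. Define $\delta f(Z)\in\mathbb R^v$ by $\delta_if(Z)=f(Z-i)-Uf(Z)$ for $i\in Z$, and $\delta_if(Z)=0$ otherwise. Two random distinct $\ell$-subsets of a random $Z$ form a uniform edge of the Johnson graph, which has valency $\ell(v-\ell)$. Hence
$$\mathbb E|\delta f|^2=(\ell+1)\bigl(\|f\|_\ell^2-\|Uf\|_{\ell+1}^2\bigr)=\sum_r\frac{r(v+1-r)}{v-\ell}\|f_r\|_\ell^2.\tag{2}$$
The operator $U$ commutes with $L$, and $\frac{r(v+1-r)}{(\ell+1)(v-\ell)}\ge \frac rv$. So (2) gives
$$\|U^mf\|_{\ell+m}^2\le\sum_re^{-rm/v}\|f_r\|_\ell^2.\tag{3}$$

Call a random pair $(x,x')$ of sign vectors *close* if its law is invariant under $\mathrm{Sym}_v$ and $\mathbb P(x_1\ne x_1')\to0$. If $\ell\sim v/2$, then $y$ is close to a uniform element of $V_\ell$, obtained by adding or deleting the required number of random elements. The next lemma is a simple form of the coupling argument of Filmus and Mossel [8].

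**Lemma 1.** *Fix $D$, and let $(x,x')$ be a close pair. Uniformly for $F\in H_0\oplus\dots\oplus H_D$,*
$$\mathbb E(F(x)-F(x'))^2=o(\|F\|^2).$$
*In particular, $\|F\|_\ell\sim\|F\|$ for $\ell\sim v/2$. If $x$ is uniform on $V_{\ell+1}$ with $\ell\sim v/2$, then also*
$$\mathbb E|\delta F(x)+2\Gamma F(x')|^2=o(\|F\|^2).$$

*Proof.* Both left-hand sides are invariant quadratic forms in $F$, so it suffices to take $F=\chi_r$ with $r\le D$. The functions $\chi_r$ and $\Gamma\chi_r$ are bounded and depend on $2r$ coordinates, on which $x$ and $x'$ agree with probability $1-o(1)$. Moreover, $\chi_r(Z-i)=\chi_r(Z)-2\partial_i\chi_r(Z)$ for $i\in Z$. So every entry of $\delta\chi_r(x)+2\Gamma\chi_r(x)$ is $O(1/v)$. ∎

We also need a version of the invariance principle of Mossel, O'Donnell and Oleszkiewicz [20]. It is proved in the appendix.

**Lemma 2.** *Let $F$ be multilinear of bounded degree, with $\|F\|=O(1)$ and $\max_i\|\partial_iF\|=o(1)$. Then*
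$$\mathbb E|\nabla F(g)|=\sqrt2\,\mathbb E|\Gamma F(y)|+o(1),\qquad\mathbb E\rho(F(g))=\mathbb E\rho(F(y))+o(1).$$

## 3 Old bounds for the bandwidth problem

### 3.1 Eigenvalue and isoperimetric bounds

The bounds in [5] strengthen the Laplacian eigenvalue bound $\sigma_\infty\ge n\lambda_2/\lambda_n$ of Helmberg et al. and Haemers; see [5, 12]. For $K(v,d)$ the eigenvalue bound is
$$\frac{t(v-1)}{v(v-d-1)}\,n.\tag{4}$$
In the range of Theorem 1(i) this is too small by a factor asymptotic to $\sqrt{v/\pi}$. In the range of (ii) it is at most $(2/7+o(1))n$.

Adjacent vertices of the Johnson graph $J(2d+1,d)$ are at distance two in the odd graph. The isoperimetric inequality of Christofides, Ellis and Keevash [4] therefore gives a lower bound of the right order $n/\sqrt v$ when $t=1$. Even with the best possible constant, that argument would lose a factor of at least $\sqrt2$, because it ignores the antipodal symmetry.

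### 3.2 Antipodal isoperimetric problems

Ellis and Leader [7] solved the edge-isoperimetric problem for antipodal subsets of the cube. Bandwidth is governed by vertex boundaries instead.

In real projective space, do Carmo, Ritoré and Ros [3] classified the two-sided minimal hypersurfaces of index one. Ramírez-Luna showed that the min-max width is attained by a Clifford hypersurface, and Viana treated the problem with fixed volume; see [21] for both. For the related problem in Gauss space, see [1, 11, 19].

The constant $1/\sqrt\pi$ in Proposition 1 below is the high-dimensional limit of the normalized areas of these Clifford hypersurfaces, so its value is to be expected from those works. Our proof is direct and uses none of them. It combines Bobkov's functional [2], a monotonicity formula of Huisken's type [13], and the curvature estimate of Ecker and Huisken [6]. Ilmanen and White [14] earlier used mean curvature flow to obtain the same factor $\sqrt2$ for the density of certain area-minimizing cones.

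## 4 New lower and upper bounds for the bandwidth problem

### 4.1 A min-max inequality for even functions

In this subsection the dimension $v$ is arbitrary but fixed. For $1<c<2$ and smooth $h:\mathbb R^v\to\mathbb R$, put
$$\mathcal A(h)=\mathbb E\Bigl[e^{-c\,h(g)^2/2}\sqrt{1+|\nabla h(g)|^2}\Bigr].$$
This is a weighted area of the graph of $h$, and $\mathcal A(0)=1$.

**Lemma 3.** *Let $h_\theta$, $0\le\theta\le1$, be smooth even functions that are periodic with respect to a common lattice of full rank, and continuous in $\theta$ in the $C^2$ norm. Suppose that $h_0$ is a negative constant and $h_1$ is a positive constant. Then $\sup_\theta\mathcal A(h_\theta)\ge1$.*

*Proof.* Let $a(p)=I-pp^{\mathrm T}/(1+|p|^2)$. We evolve each $h_\theta$ by
$$\partial_\tau h=\operatorname{tr}\bigl(a(\nabla h)\nabla^2h\bigr)-x\cdot\nabla h+ch.\tag{5}$$

*Existence.* The substitution $h(x,\tau)=e^{c\tau}\tilde h(e^{-\tau}x,\tau)$ turns (5) into
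$$\partial_\tau\tilde h=e^{-2\tau}\operatorname{tr}\bigl(a(e^{(c-1)\tau}\nabla\tilde h)\nabla^2\tilde h\bigr),$$
an equation on a fixed torus. By the maximum principle, the uniform distance between two solutions does not increase. Applying this to translates of a solution bounds $\nabla\tilde h$, so the equation is uniformly parabolic on bounded time intervals. The Hölder gradient estimate and Schauder theory [18] then give a unique smooth solution for all $\tau\ge0$. It is even by uniqueness, and it depends continuously on $\theta$ in the uniform norm.

*The area decreases.* Put $W=\sqrt{1+|\nabla h|^2}$, so that $\operatorname{tr}(a\nabla^2h)=W\operatorname{div}(\nabla h/W)$. On bounded time intervals, $h$ and its spatial derivatives are bounded. Gaussian integration by parts therefore gives
$$\frac{d}{d\tau}\mathcal A(h)=-\mathbb E\Bigl[e^{-ch^2/2}\,\frac{\partial_\tau h}{W}\bigl(\operatorname{tr}(a\nabla^2h)-g\cdot\nabla h+ch\bigr)\Bigr]\le0.\tag{6}$$

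*The curvature decays.* Let
$$Q=\operatorname{tr}(a\,\nabla^2h\,a\,\nabla^2h)=|\mathrm{II}|^2/\nu^2,$$
where $\mathrm{II}$ is the second fundamental form of the graph and $\nu=1/W$. Consider a point where the periodic function $Q(\cdot,\tau)$ has a positive maximum. The derivative $\partial_\tau Q$ depends linearly on the function $\partial_\tau h$, which we split into three terms.

1. The term $\operatorname{tr}(a\nabla^2h)$ generates mean curvature flow, up to a tangential motion that has no effect at a critical point of $Q$. Under that flow, with $\Delta$ the Laplacian of the graph,
$$(\partial_\tau-\Delta)\nu=|\mathrm{II}|^2\nu,\qquad(\partial_\tau-\Delta)|\mathrm{II}|^2=2|\mathrm{II}|^4-2|\nabla\mathrm{II}|^2;$$
see [6]. Thus $|\mathrm{II}|$ is a subsolution of the linear equation solved by $\nu>0$. At a maximum of their ratio, this term contributes at most $0$.

2. The term $h-x\cdot\nabla h$ generates dilation of the graph. It contributes $-2Q$.

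3. The term $(c-1)h$ generates multiplication of $h$ by a growing constant. This multiplies $\nabla^2h$ by that constant and decreases $a(\nabla h)$ in the semidefinite order. It contributes at most $2(c-1)Q$.

So $\partial_\tau Q\le2(c-2)Q$ at the maximum. The maximum principle on the torus yields
$$\sqrt Q\le Ce^{(c-2)\tau},$$
with $C$ independent of $\theta$.

*Conclusion.* For each $\tau$ we have $h_0(0,\tau)<0<h_1(0,\tau)$. Choose $\theta$ such that $h=h_\theta(\cdot,\tau)$ vanishes at the origin. Since $h$ is even, also $\nabla h(0)=0$. From $a\succeq W^{-2}I$ we get $|\nabla^2h|\le\sqrt Q\,(1+|\nabla h|^2)$, and hence
$$\arctan|\nabla h(x)|\le Ce^{(c-2)\tau}|x|.$$
These functions $h$ therefore tend to $0$ locally uniformly as $\tau\to\infty$, so that $\liminf\mathcal A(h)\ge1$. The result follows from (6). ∎

**Proposition 1.** *For every $0<b<1/\sqrt\pi$ there is an $\varepsilon>0$, independent of $v$, with the following property. Let $F_\theta$ be a piecewise linear path of even polynomials on $\mathbb R^v$ from $F_0=0$ to $F_1=1$, with $\mathbb E\rho(F_\theta(g))\le\varepsilon$ for all $\theta$. Then $\mathbb E|\nabla F_\theta(g)|>b$ for some $\theta$.*

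*Proof.* Choose $c\in(1,2)$ and $\eta>0$ with $b\sqrt{2\pi/c}=1-3\eta$. Let $\chi$ be a smooth $1$-Lipschitz function from $\mathbb R$ to a compact subinterval of $(0,1)$. Put $\psi=\Phi^{-1}(\chi)/\sqrt c$, where $\Phi$ is the normal distribution function. Then
$$e^{-c\psi^2/2}|\psi'|\le\sqrt{2\pi/c}.$$
Take $\chi(0)$ so close to $0$, and $\chi(1)$ so close to $1$, that $\psi(0)<0<\psi(1)$ and $e^{-c\psi^2/2}\le\eta$ at $0$ and $1$. The function $e^{-c\psi^2/2}$ is Lipschitz, so it is at most $\eta+C\rho$ for some $C$. Let $\varepsilon=\eta/C$.

If the conclusion fails, then for all $\theta$
$$\mathcal A(\psi\circ F_\theta)\le\eta+C\varepsilon+\sqrt{2\pi/c}\;\mathbb E|\nabla F_\theta(g)|\le1-\eta.$$
On the other hand, the functions
$$h_\theta(x)=\psi\bigl(F_\theta(R\sin(x_1/R),\dots,R\sin(x_v/R))\bigr)$$
satisfy the hypotheses of Lemma 3. By dominated convergence, $\mathcal A(h_\theta)\to\mathcal A(\psi\circ F_\theta)$ uniformly in $\theta$ as $R\to\infty$. This is a contradiction. ∎

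### 4.2 From cuts to polynomials

For $f$ on $V_\ell$, let $f^*(Z)=\max_{i\in Z}f(Z-i)$ and
$$\kappa(f)=\mathbb Ef^*-\mathbb Ef=\mathbb E\max_i\delta_if.$$
For the indicator of a family, $\kappa$ is the gain in density on passing to the upper shadow. Note that $\kappa$ is convex and invariant under $\mathrm{Sym}_v$.

**Lemma 4.** *Let $f,f':V_\ell\to[0,1]$ and $K=\kappa(f)+\kappa(f')$. For $m\le v-\ell$,*
$$\mathbb E|\delta f|\le\tfrac12\sqrt{\ell+1}\,K+\mathbb E|\delta(f+f')|,\tag{7}$$
$$\mathbb E\max_i|\delta_if|\le K+\mathbb E|\delta(f+f')|,\tag{8}$$
$$\mathbb E[U^mf\cdot U^mf']\le\mathbb E[ff']+\sqrt m\,K.\tag{9}$$

*Proof.* Fix $Z$. Let $\alpha=\delta f(Z)$ and $\beta=\delta f'(Z)$, with largest entries $M$ and $M'$. Both vectors have sum zero, so
$$0\le\sum_{i\in Z}(M-\alpha_i)(M'-\beta_i)=(\ell+1)MM'-|\alpha|^2+\langle\alpha,\alpha+\beta\rangle.$$
Hence $|\alpha|\le\sqrt{(\ell+1)MM'}+|\alpha+\beta|$, a perturbed form of the Bhatia–Davis inequality. This gives (7). Inequality (8) follows from $-M'-|\alpha+\beta|\le\alpha_i\le M$.

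For (9), we first note that $\kappa(Uf)\le\kappa(f)$. Indeed, let $W\in V_{\ell+2}$ and $i\in W$. Then $Uf(W-i)$ is at most $f^*(W-i)$, and also at most the mean of $f^*(W-j)$ over $j\in W-i$. Thus $(Uf)^*\le U(f^*)$.

Now let $|Z|=\ell+k$, and redefine $\alpha=\delta U^{k-1}f(Z)$ and $\beta=\delta U^{k-1}f'(Z)$, with largest entries $M$ and $M'$. Let $a$ be the mean of $\alpha_i^2$ over $i\in Z$, and let $R$ be a random $k$-subset of $Z$. The sum $\sum_{i\in R}\alpha_i$ has variance at most $ka$, and its covariance with $f(Z\setminus R)$ equals $ka$. Since $f(Z\setminus R)$ has variance at most $1/4$, we get $a\le1/(4k)$. The same bound holds for $\beta$.

The difference $\mathbb E[U^kf\cdot U^kf']-\mathbb E[U^{k-1}f\cdot U^{k-1}f']$ is the mean of $-\alpha_i\beta_i$ over $Z$ and $i\in Z$. We have $-\alpha_i\beta_i\le M|\beta_i|+M'|\alpha_i|$ and $\mathbb E(M+M')\le K$. So the difference is at most $K/(2\sqrt k)$. Summing over $k\le m$ gives (9). ∎

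From here through Section 4.5 we assume that $1\le t=o(\sqrt v)$. Fix a close pair $(X,y)$ with $X$ uniform on $V_d$.

**Proposition 2.** *For every $\varepsilon>0$ there is a $D$ with the following property. Let $A$ be a set of vertices of $K(v,d)$ with $s=\mu(\partial A)\le2t/\sqrt v$. Then there is an even multilinear polynomial $F$ of degree at most $D$ such that $\|F\|=O(1)$, $\max_i\|\partial_iF\|=o(1)$, and*
$$\mathbb E|F(y)-1_A(X)|\le\varepsilon+o(1),\qquad\mathbb E|\nabla F(g)|\le\frac{s\sqrt v}{2t}+\varepsilon+o(1).$$
*The error terms are uniform in $A$.*

*Proof.* Note that $s=o(1)$.

*Step 1: choosing a level.* Let $B=V_d\setminus(A\cup\partial A)$. Let $A^j$ and $B^j$ be the families of $(d+j)$-sets that contain a member of $A$ or of $B$, respectively. Complements of members of $A^t$ lie in $A\cup\partial A$, and complements of members of $B^t$ lie in $B\cup\partial A$. So
$$\mu(A^t)\le\mu(A)+s,\qquad\mu(B^t)\le\mu(B)+s,\qquad\mu(A^t\cap B^t)\le s.$$
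By averaging, there is a $j$ with $0\le j<t$ for which $u=1_{A^j}$ and $w=1_{B^j}$ satisfy
$$\kappa(u)+\kappa(w)\le2s/t\le4/\sqrt v.\tag{10}$$
Put $\ell=d+j$ and $e=u+w-1$. Taking upper shadows does not decrease density, so $\mathbb E[uw]\le s$ and $\mu(A^j\cup B^j)\ge1-s$. Hence $\mathbb E|e|=\|e\|_\ell^2\le2s$. Also, if $Y$ is a random $\ell$-set containing $X$, then
$$\mathbb P\bigl(u(Y)\ne1_A(X)\bigr)=\mu(A^j)-\mu(A)\le s.\tag{11}$$

*Step 2: the odd components are small.* Let $X'$ be a random neighbor of $X$, and let $Y'$ be a random $\ell$-set containing $X'$. If $1_A(X)\ne1_A(X')$, then $X$ or $X'$ is in $\partial A$. Together with (11), this gives $\mathbb E(u(Y)-u(Y'))^2\le4s$. The left-hand side is a nonnegative invariant quadratic form in $u$, so the same bound holds for each component $u_r$.

The vectors $Y$ and $-Y'$ differ in at most $3t$ places, so they form a close pair. For odd $r$ we have $u_r(-Y')=-u_r(Y')$. Lemma 1 now shows that
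$$\|u_r\|_\ell=o(1)\quad\text{for each fixed odd }r.\tag{12}$$

*Step 3: smoothing.* Fix $0<\tau<1/4$. Let $T=\exp(-\tau L/v)$ and $f=Tu$. The operator $T$ is an average of permutations, and its eigenvalue on $H_r$ lies between $e^{-\tau r}$ and $e^{-\tau r/2}$. With $m=\lceil\tau v\rceil$, we obtain from (3), (9) and (10) that
$$\begin{aligned}\tfrac12\mathbb E|u-f|&=\mathbb E[u(1-Tu)]\le\mathbb Eu-\|U^mu\|_{\ell+m}^2\\&\le\mathbb E[U^mu\cdot U^mw]+\mathbb E|e|\le4\sqrt\tau+o(1).\end{aligned}\tag{13}$$

By convexity, (10) also holds for $f$ and $f'=Tw$. We have $\delta(f+f')=\delta Te$, and by (2),
$$\mathbb E|\delta Te|^2\le3\max_r(re^{-\tau r})\,\|e\|_\ell^2=o(1).$$
So (7) and (8) give
$$\mathbb E|\delta f|\le\sqrt{v/2}\;s/t+o(1),\qquad\mathbb E\max_i|\delta_if|=o(1).\tag{14}$$

*Step 4: truncation.* Let $F$ be the sum of the polynomials $f_r$ over even $r\le D$. Then $\|F\|\le1+o(1)$ by Lemma 1. By (2) and (12),
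$$\|f-F\|_\ell^2\le e^{-\tau D}+o(1),\qquad\mathbb E|\delta(f-F)|^2\le3\max_{r>D}re^{-\tau r}+o(1).\tag{15}$$

Write $f^{ik}$ for the image of $f$ under the transposition $(i\,k)$. The difference $f-f^{ik}$ vanishes at $Y$ unless $Y$ contains exactly one of $i,k$. In that case it equals $\pm(\delta_if-\delta_kf)(Y\cup\{i,k\})$. Since $0\le f\le1$ and $|V_{\ell+1}|\sim|V_\ell|$, it follows from (14) that $\|f-f^{ik}\|_\ell=o(1)$, uniformly in $i$ and $k$.

The map $f\mapsto F$ is an orthogonal projection that commutes with permutations. So $\|F-F^{ik}\|=o(1)$ by Lemma 1. Choose $k$ with $\|\partial_kF\|^2\le D\|F\|^2/v$. Then for every $i$,
$$\|\partial_iF\|\le\|\partial_kF\|+\|F-F^{ik}\|=o(1).$$

The pair $(Y,y)$ is close. So Lemma 1, (11), (13) and (15) give
$$\mathbb E|F(y)-1_A(X)|\le8\sqrt\tau+e^{-\tau D/2}+o(1).$$
Finally, Lemmas 2 and 1, followed by (14) and (15), give
$$\mathbb E|\nabla F(g)|=\frac{\mathbb E|\delta F|}{\sqrt2}+o(1)\le\frac{s\sqrt v}{2t}+\Bigl(\tfrac32\max_{r>D}re^{-\tau r}\Bigr)^{1/2}+o(1).$$
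It remains to choose first $\tau$ small and then $D$ large, in terms of $\varepsilon$. ∎

### 4.3 The new lower bound

**Proposition 3.** *For every $0<b<2/\sqrt\pi$ there is an $\varepsilon>0$ such that the following holds for large $v$. Every chain $\emptyset=A_0\subset A_1\subset\dots\subset A_k=V_d$ with $\mu(A_{j+1}\setminus A_j)\le\varepsilon$ for all $j$ has a member with $\mu(\partial A_j)>bt/\sqrt v$.*

*Proof.* Suppose that all $\mu(\partial A_j)\le bt/\sqrt v$. Let $F_j$ be the polynomial that Proposition 2 gives for $A_j$. We may take $F_0=0$ and $F_k=1$. Join consecutive polynomials by line segments.

Every polynomial $F$ on the segment from $F_j$ to $F_{j+1}$ is even and satisfies the hypotheses of Lemma 2. Hence
$$\mathbb E\rho(F(g))\le\mathbb E|F(y)-1_{A_j}(X)|+o(1)\le2\varepsilon+o(1).$$
By convexity, $\mathbb E|\nabla F(g)|\le b/2+\varepsilon+o(1)$. Since $b/2<1/\sqrt\pi$, this contradicts Proposition 1 when $\varepsilon$ is small and $v$ is large. ∎

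Applying this to the initial segments of a labeling, and using (1), gives the lower bound in Theorem 1(i).

### 4.4 A matching labeling

Let $k=\lfloor(v-1)/2\rfloor$, and consider the pairs $\{2i-1,2i\}$ for $i\le k$. One or two elements remain unpaired. Let $s_i(X)=1$ if $X$ contains exactly one element of the $i$th pair, and $s_i(X)=0$ otherwise. Fix $m$, and label the vertices in increasing order of
$$w(X)=2^m\sum_{i=1}^ks_i(X)-\sum_{i=1}^m2^{i-1}s_i(X),$$
breaking ties arbitrarily. We have $w(\overline X)=w(X)$, and adding an element changes $w$ by at most $2^m$. So the values of $w$ at adjacent vertices differ by at most $t2^m$.

A value of $w$ determines $s_1,\dots,s_m$ through its residue modulo $2^m$, and then it determines $\sum_{i>m}s_i$. We bound the probability that a uniform subset of $[v]$ has size $d$ and a prescribed value of $w$.

Each of the last $k-m$ pairs contributes $(0,0)$, $(1,1)$ or $(2,0)$ to $(|X|,\sum s_i)$, with probabilities $\frac14,\frac12,\frac14$. These vectors have covariance matrix $\operatorname{Diag}(\frac12,\frac14)$, and they generate the lattice of points with even coordinate sum. By the local central limit theorem, their sum takes any given value with probability at most
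$$\frac{2+o(1)}{2\pi k/\sqrt8}=\frac{4\sqrt2+o(1)}{\pi v}.$$
The first $m$ pairs have the prescribed $s_i$ with probability $2^{-m}$. The number of unpaired elements in $X$ has the required parity with probability $1/2$. Dividing by $\mathbb P(|X|=d)\sim\sqrt{2/(\pi v)}$, we see that each value of $w$ is taken by at most $(2+o(1))2^{-m}n/\sqrt{\pi v}$ vertices. Therefore
$$\sigma_\infty(K(v,d))\le(t+2^{-m})\frac{(2+o(1))\,n}{\sqrt{\pi v}}.$$
Since $m$ is arbitrary, Theorem 1(i) follows. ∎

### 4.5 The folded cube

*Proof of Theorem 2.* The function $w$ is well defined on $FQ_v$, and it changes by at most $2^m$ along an edge. The $s_i$ are now independent fair bits, so each value of $w$ has probability at most $(1+o(1))2^{-m}\sqrt{2/(\pi k)}$. This gives the upper bound.

For the lower bound, let $2d+1\in\{v,v+1\}$, and choose $z\in\{\pm1\}^v$ at random. The map
$$\omega_z(x)=\pm(z_1x_1,\dots,z_vx_v)$$
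sends adjacent vertices of $K(2d+1,d)$ to equal or adjacent vertices of $FQ_v$. So $\partial(\omega_z^{-1}B)\subset\omega_z^{-1}(\partial B)$ for every set $B$ of vertices of $FQ_v$.

Let $x$ be a uniform vertex of the odd graph, and let $|R|=2j$ with $1\le j\le d$. Comparing coefficients in $\prod_i(1+\zeta x_i)=(1-\zeta^2)^d(1-\zeta)$ shows that
$$\Bigl|\mathbb E\prod_{i\in R}x_i\Bigr|=\binom dj\Big/\binom{2d+1}{2j}\le1\Big/\binom{d+1}j\le\frac1{d+1}.$$
The Fourier expansion of $1_B$ involves only sets $R$ of even size. Hence $\mu(\omega_z^{-1}B)$ has mean $|B|/2^{v-1}$ and variance at most $(d+1)^{-2}$. By Chebyshev's inequality, for any bounded number of sets $B$ there is a $z$ that preserves all their densities up to $O(1/v)$.

Take $b$ and $\varepsilon$ as in Proposition 3. Given a labeling of $FQ_v$, choose a chain of boundedly many initial segments whose densities increase from $0$ to $1$ in steps of at most $\varepsilon/2$. Choose $z$ as above for these segments and their boundaries. Proposition 3, applied to the preimages, shows that some boundary has density at least $(b-o(1))/\sqrt v$. Now use (1). ∎

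### 4.6 Larger values of $t$

Let $\mu_p$ be the product measure under which each element is present with probability $p$, and put $q=1-p$.

*Proof of the lower bounds in Theorem 1(ii) and (iii).* In both cases $t/\sqrt v\to\infty$. Choose $p=(d+\omega)/v$ with $\omega/\sqrt v\to\infty$ and $\omega=o(t)$. Let $\theta=\log q/\log p$, so that $\theta\le1$.

Fix $\varepsilon>0$ and an optimal labeling. Let $\mathcal U_1$ and $\mathcal U_2$ be the up-sets generated by the first and the last $\lceil\varepsilon n\rceil$ vertices. The density of an up-set in $V_\ell$ is nondecreasing in $\ell$. So Chebyshev's inequality gives $\mu_p(\mathcal U_i)\ge\varepsilon-o(1)$.

For an up-set $\mathcal U$, the ratio $\log\mu_p(\mathcal U)/\log p$ is nonincreasing in $p$ [9, Theorem 2.38]. Hence $\mu_q(\mathcal U_i)\ge\mu_p(\mathcal U_i)^\theta$. Up-sets are positively correlated by Harris's inequality [9, Section 2.2], so
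$$\mu(\mathcal U_1\cap\mathcal U_2\cap V_{v-d})\ge\mu_q(\mathcal U_1\cap\mathcal U_2)-o(1)\ge\varepsilon^{2\theta}-o(1).$$
The complement of each set counted here has a neighbor among the first $\lceil\varepsilon n\rceil$ vertices and a neighbor among the last. There are at most $2\sigma_\infty+2\lceil\varepsilon n\rceil-n$ possible labels for such a vertex. Thus
$$\sigma_\infty/n\ge\tfrac12+\tfrac12\varepsilon^{2\theta}-\varepsilon-o(1).$$

Letting $\varepsilon\to0$ gives the lower bound in (ii). We have $\theta<1/2$ exactly when $p<(3-\sqrt5)/2$. So in case (iii), $\limsup\theta<1/2$, and a small fixed $\varepsilon$ proves the claim. ∎

*Proof of the upper bound in Theorem 1(ii).* Now let $p=d/v\in[\frac5{12},\frac12]$. Read a subset of an $m$-set as a binary integer $\xi$, and put $a_j=\mu_p(\xi\ge j)$ and $b_j=\mu_q(\xi\ge j)$. We first show by induction on $m$ that
$$b_j^2\le\tfrac65a_j.\tag{16}$$
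This is trivial for $m=0$. Conditioning on the leading digit shows that $(a_j,b_j)$ equals $(pa,qb)$ or $(p+qa,q+pb)$, where $(a,b)$ is a pair for $m-1$ digits. In the first case we use $q^2\le p$. In the second, Cauchy–Schwarz gives
$$(q+pb)^2\le(p+qa)\Bigl(\frac{q^2}p+\frac{6p^2}{5q}\Bigr).$$
The last factor is convex in $p$, and it is less than $6/5$ at $p=5/12$ and at $p=1/2$. This proves (16).

Fix $m$, and fix two disjoint $m$-subsets of $[v]\setminus\{1,2,3,4\}$. Let $\xi_1(X)$ and $\xi_2(X)$ be the binary integers given by the traces of $X$ on them, and put $\bar\xi_i(X)=\xi_i(\overline X)$. On these $2m+4$ coordinates, a random vertex has law $\mu_p$ up to an error $o(1)$.

Let $\mathcal E_1$ consist of the vertices that contain $\{1,2\}$ or $\{3,4\}$. Let $\mathcal E_2$ consist of those that meet both pairs. No edge joins $\mathcal E_1$ to $\mathcal E_2$. The vertices in neither family have density $\lambda+o(1)$, where
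$$\lambda=q^3(1+3p)\le343/768<5/11.$$
Both $\mathcal E_1\setminus\mathcal E_2$ and $\mathcal E_2\setminus\mathcal E_1$ have $\mu_p$-measure at most $4p^2q^2\le\frac14<\frac{1-\lambda}2$. We can therefore partition $\mathcal E_1\cup\mathcal E_2$ into $A_1\subset\mathcal E_1$ and $A_2\subset\mathcal E_2$ so that, up to rounding, the vertices with each value of $(\xi_1,\xi_2)$ are divided equally.

Put each remaining vertex in $B_1$ if $\bar\xi_1>\bar\xi_2$, and in $B_2$ if $\bar\xi_1<\bar\xi_2$. Divide the ties equally for each common value. Label the four blocks in the following order.

| Block | Density, up to $o(1)$ | Order within the block |
|---|---|---|
| $A_1$ | $(1-\lambda)/2$ | decreasing $\xi_1$ |
| $B_1$ | $\lambda/2$ | increasing $\bar\xi_2$ |
| $B_2$ | $\lambda/2$ | decreasing $\bar\xi_1$ |
| $A_2$ | $(1-\lambda)/2$ | increasing $\xi_2$ |

Edges within two consecutive blocks have length at most $(\frac12+o(1))n$, and no edge joins $A_1$ to $A_2$. By symmetry, it remains to consider adjacent $X\in A_1$ and $Y\in B_2$.

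Let $j=\xi_1(X)$. Since $X\subset\overline Y$, we have $\bar\xi_1(Y)\ge j$. The vertices of $B_2$ with $\bar\xi_1\ge j$ make up half of those in $B_1\cup B_2$ with $\min\{\bar\xi_1,\bar\xi_2\}\ge j$, up to $o(n)$. Each value of $\xi_1$ has $\mu_p$-measure at most $q^m$. So
$$\frac{\phi(Y)}n\le\frac12+\frac\lambda2b_j^2+o(1),\qquad\frac{\phi(X)}n\ge\frac{1-\lambda}2(a_j-q^m)-o(1).$$
By (16) and $\lambda<5/11$, we have $\lambda b_j^2\le(1-\lambda)a_j$. Hence the edge has length at most $(\frac12+q^m+o(1))n$. Since $q\le7/12$ and $m$ is arbitrary, the proof is complete. ∎

## 5 Numerical comparison

Theorem 1 makes no claim about an individual graph. Still, for the two odd graphs treated in [5], its leading term is close to the upper bound found there.

| Graph | $n$ | Bound (4) | Lower bound in [5] | Upper bound in [5] | $2n/\sqrt{\pi v}$ |
|---|---|---|---|---|---|
| $K(5,2)$ | 10 | 4 | 5 | 5 | 5.05 |
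| $K(7,3)$ | 35 | 10 | 12 | 15 | 14.93 |

## Appendix: Proof of Lemma 2

Let $F$ have degree at most $D$, so that $\sum_i\|\partial_iF\|^2\le D\|F\|^2$. We use Bonami's inequality $\mathbb E|G|^4\le9^D\|G\|^4$ for multilinear $G$ of degree at most $D$ in independent signs and standard Gaussians; see [20]. By Minkowski's inequality, it also holds for $G$ with values in a Euclidean space.

For $\eta>0$, the function $\psi(z)=\sqrt{\eta^2+|z|^2}$ is within $\eta$ of $|z|$. Its third derivative in a unit direction is at most $3/\eta^2$ in absolute value. In $\mathbb E\psi(G)$, replace the variables $y_i$ by $g_i$ one at a time. The first two moments of $y_i$ and $g_i$ agree, so Taylor's theorem and Bonami's inequality give
$$\bigl|\mathbb E|G(y)|-\mathbb E|G(g)|\bigr|\le2\eta+C_D\,\eta^{-2}\sum_i\|\partial_iG\|^3.$$
The sum is $o(1)$ for $G=F-c$ with $c$ constant. It is also $o(1)$ for $G=\nabla F$, because $\|\partial_i\nabla F\|^2\le D\|\partial_iF\|^2$. Since
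$$\rho(z)=|z|+|z-1|-|z-\tfrac12|-\tfrac12,$$
this proves the second assertion. It also shows that $\mathbb E|\nabla F(g)|=\mathbb E|\nabla F(y)|+o(1)$.

Finally,
$$2|\Gamma F(y)|^2-|\nabla F(y)|^2=\sum_iy_i(\partial_iF(y))^2.$$
On the cube, the $i$th term has degree at most $2D+1$, and all its monomials contain $y_i$. So each monomial occurs in at most $2D+1$ terms. By Cauchy–Schwarz, the mean square of the sum is at most
$$(2D+1)\,9^D\sum_i\|\partial_iF\|^4=o(1).$$
The first assertion now follows from $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$. ∎
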